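\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\R{\mathcal R_0}
\def\Sh{S_{\mathrm{herd}}}
\def\Se{S_{\mathrm{elim}}}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cJ{\mathcal J}
\def\cG{\mathcal G}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How Long Must Social Distancing Last to Beat Herd Immunity in a Large Closed Population?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can temporary distancing leave more people uninfected than the herd immunity threshold allows? Deterministic models exclude it. We answer the question asymptotically for the stochastic Kermack--McKendrick epidemic among $N$ homogeneously mixing individuals, with bounded random infectivity profiles under an exponential moment condition. We optimize over all adaptive partial lockdowns confined to one time window of length $D$. Suppose that a positive fraction is initially infected, that the lockdown is strong enough to stop the epidemic at the threshold, where it makes infections decay at rate $r$, and that a mild nondegeneracy condition holds. Then the threshold can be beaten in expectation from the duration $\frac{2}{3r}\ln N+\mathrm{const}+o(1)$ on, and not before. We compute the optimal gap to the threshold below, inside and above this transition. Above it, as long as $D\leq\frac{1-\eps}{r}\ln N$, every asymptotically optimal policy accepts a second wave with limiting probability $0.270\ldots$, whatever the parameters. We also find the optimal limiting final size for diverging durations $O(\ln N)$ and seeds of polynomial size, outside one boundary case.
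\end{abstract}

\section{Introduction}

Social distancing cannot be maintained for long, and the contact rate returns to normal when it is lifted. In a deterministic epidemic some infection always remains at that moment. The final proportion of susceptibles is therefore at most the herd immunity threshold $\Sh=1/\R$, and all that a temporary measure can do is to reduce the overshoot beyond this threshold \cite{Handel}.

For the SIR equations, the best way of doing so is known. Interventions ending at a prescribed date were treated in \cite{Ketcheson,BDPV}. Bliman and Duprez \cite{BD} left the onset free and bounded only the duration $D$ and the intensity. They proved that the optimum is a full-strength lockdown with a unique starting date, and that this date recedes to infinity when the initial infected proportion vanishes. They also showed that $\Sh$ is approached as $D\to\infty$ exactly when the lockdown reaches a critical strength. Splitting the lockdown brings no benefit in that model \cite{FIL,BL,BR}. Atias and Assaf \cite{AA} studied the optimal onset in well-mixed and network models, together with the effect of demographic noise on the outbreak size.

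A population of $N$ individuals behaves differently, because the infection can die out. In the French case study of \cite{BD}, the optimal complete lockdown of 90 days starts on day 74 and leaves $34\%$ of the population uninfected. Yet the study begins with 1000 cases, whose mean infectious period is 10 days. The same lockdown started at once would end the outbreak with probability $(1-e^{-9})^{1000}\approx0.88$. It is classical that extinction takes a time of order $\ln N$ \cite{Barbour}. To our knowledge, it was not known where the deterministic answer stops being valid, nor what replaces it.

We solve here, asymptotically in $N$, the stochastic version of the problem of \cite{BD} for long partial lockdowns. The onset becomes a stopping time, and the intensity may react to everything that has happened. We work in the varying-infectivity model of \cite{FPP}, which includes SIR and SEIR. The main result (Theorem \ref{th1}) concerns macroscopic seeds and sufficiently strong lockdowns. It shows that herd immunity ceases to be a barrier at two thirds of the duration needed for elimination at the threshold, when about $N^{1/3}$ infected individuals still remain at release. From there on it is optimal to release a slightly supercritical population and to run a risk of rebound, whose value is universal.

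The analysis of the period after release uses Sellke's construction \cite{Sellke} and known ideas on near-critical epidemics. The Brownian motion with parabolic drift is due to Martin-L\"of \cite{ML} and Aldous \cite{Aldous}, and barely supercritical outbreaks are studied in \cite{JLWH}. We reprove what we need, since convergence of expectations is required. The main new step is a lower bound, with sharp constant and valid for all adaptive policies, on the infection that survives a lockdown ending near the threshold.

Section \ref{s2} states the problem and the three results, and Section \ref{s3} illustrates them. Theorem \ref{th1} is proved in Section \ref{s4} and Theorem \ref{th3} in Section \ref{s5}. Section \ref{s6} concludes.

\section{Problem description and main results}\label{s2}

Let $X(t)$ be the number of susceptibles in a closed population of size $N$. Individuals are numbered in the order of their infection times $t_j$. The first $n_0$ are infected at time $0$, with $X(0)+n_0\leq N$. At time $t_j$, individual $j$ receives an infectivity profile $\lambda_j(\cdot)$ and a duration $\zeta_j$. These form a copy of a pair $(\lambda,\zeta)$, independent of the past. Put
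\[
g=\EE\lambda,\qquad \bar G(t)=\int_t^\infty g,\qquad \hat g(\theta)=\int_0^\infty e^{\theta t}g(t)\,dt,\qquad L=\int_0^\infty\lambda,\qquad \sigma^2=\EE L^2 .
\]
The following is assumed throughout.
\begin{itemize}
\item[(H)] $0\leq\lambda\leq\bar\lambda\mathbf 1_{[0,\zeta)}$ for a constant $\bar\lambda$, and $\EE L=1$. For some $\bar\theta\in(0,\infty]$, one has $\EE e^{\theta\zeta}<\infty$ for $\theta<\bar\theta$, and $\hat g(\theta)\to\infty$ as $\theta\uparrow\bar\theta$.
\end{itemize}
Thus $\hat g$ is a continuous nondecreasing map of $[0,\infty]$ onto $[1,\infty]$. Assumption (H) covers bounded profiles of bounded duration, and constant infectivity with independent gamma latent and infectious periods. In the Markovian SIR model, $\lambda=\gamma\mathbf 1_{[0,\zeta)}$ with $\zeta$ exponential of rate $\gamma$, and $\sigma^2=2$.

Let $\R>1$, $\Sh=1/\R$ and $\rho=N\Sh$. Infections occur with intensity
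\[
i(t)=u(t)\,\frac{X(t-)}{\rho}\,F(t),\qquad F(t)=\sum_{t_j<t}\lambda_j(t-t_j).
\]
We call $P(t)=\sum_{t_j\leq t}\int_{t-t_j}^\infty\lambda_j$ the \emph{remaining pressure}.

Fix $\alpha\in(0,1)$. A \emph{policy of duration $D$} consists of a stopping time $T\in[0,\infty]$ and a predictable process $u$ with values in $[\alpha,1]$, equal to $1$ outside $[T,T']$, where $T':=T+D$. The controller may observe all past infections, and even the whole profiles of those already infected. The problem is to find
\[
V_N(D):=\sup\ \EE X(\infty),
\]
the supremum being over all policies of duration $D$. We let $N\to\infty$ with
\[
X(0)/N\to S_0>\Sh,\qquad n_0/N\to I_0\geq0 .
\]

For $b\in(0,1]$, let $S_b$ be the smallest root of $s=S_0e^{-b\R(S_0+I_0-s)}$. Then $S_1<\min\{\Sh,S_\alpha\}$. Moreover $S_\alpha>\Sh$ if and only if $\alpha$ is below the critical intensity of \cite{BDPV,BD},
\[
\bar\alpha=\frac{\Sh}{S_0+I_0-\Sh}\ln\frac{S_0}{\Sh}.
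\]
Define the function $\Xi$ by
\begin{equation}\label{Xi}
(1-\alpha)\ln\Xi(s)=\ln s-\alpha\ln S_0+\alpha\R(S_0+I_0-s).
\end{equation}
For $s\in(S_1,S_\alpha)$, the \emph{threshold policy with target $s$} starts at $T=\inf\{t:X(t)\leq N\Xi(s)\}$ and applies $u=\alpha$ on $(T,T']$. The level $\Xi(s)$ is chosen so that a never-ending lockdown would leave a proportion $s$ of susceptibles.

We also need the deterministic Kermack--McKendrick system
\begin{equation}\label{KM}
\dot S=-u\R Sf,\qquad S(0)=S_0,\qquad j=I_0+S_0-S,\qquad f=g*dj,\qquad p=\bar G*dj .
\end{equation}
Here $j$ and all convolved functions vanish at negative times, so that $dj$ has an atom $I_0$ at $0$. Note that $\int_0^tf=g*j(t)$ and $p=j-g*j\to0$ at infinity. The first two theorems require the following.
\begin{itemize}
\item[(A)] $I_0>0$, $X(0)=S_0N+O(1)$, $n_0=I_0N+O(1)$ and $0<\alpha<\bar\alpha$. The solution of \eqref{KM} with $u\equiv1$ takes the value $\Xi(\Sh)$ at a single time $T_*$.
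\end{itemize}
The last condition is automatic if $g>0$ on $(0,\infty)$, as in SIR and SEIR, because $f\geq I_0g$. Let $(S^*,j^*,f^*,p^*)$ be the solution with $u=1$ before $T_*$ and $u=\alpha$ afterwards. Define $r>0$ by $\alpha\hat g(r)=1$, and set
\[
\kappa=\lim_{t\to\infty}e^{rt}p^*(T_*+t),\qquad k=\kappa Ne^{-rD},\qquad y_N=\frac{k}{(\sigma^4\rho)^{1/3}} .
\]
Lemma \ref{l2} shows that $\kappa$ exists in $(0,\infty)$. The number $k$ will turn out to be the least pressure with which a lockdown can end at the threshold. For a standard Brownian motion $B$ and $y>0$, let
\[
\tau(\xi,y)=\inf\{t\geq0:\ y+\xi t-t^2/2+B_t=0\},\qquad \cG(y)=\max_{\xi\in\mathbb R}\big(\xi-\EE\tau(\xi,y)\big).
\]
Finally, let $\xi_*=0.3149\ldots$ be the root of $e^\xi=2(1-\xi)$.

\begin{theorem}\label{th1}
Assume {\rm(H)} and {\rm(A)}. Let $D=D_N\to\infty$ with $\limsup rD/\ln N<1$.
\begin{enumerate}
\item[(i)] If $y_N\to\infty$, then $V_N(D)=\rho-(\sqrt2+o(1))\,w$, where $w=\sqrt{\rho k}$.
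\item[(ii)] If $y_N\to y\in(0,\infty)$, then $V_N(D)=\rho+(\cG(y)+o(1))\,w$, where $w=(\sigma\rho)^{2/3}$.
\item[(iii)] If $y_N\to0$, then $V_N(D)=\rho+\Big(\dfrac{\xi_*^2}{1-\xi_*}+o(1)\Big)w$, where $w=\dfrac{\sigma^2\rho}{2k}$.
\end{enumerate}
The value $V_N(D)-o(w)$ is achieved by the threshold policy with target $\Sh+\xi w/N$, where $\xi=0$ in case {\rm(i)}, $\xi$ is any maximizer defining $\cG(y)$ in case {\rm(ii)}, and $\xi=\xi_*$ in case {\rm(iii)}.

In case {\rm(iii)}, every sequence of policies achieving $V_N(D)-o(w)$ satisfies $(X(T')-\rho)/w\to\xi_*$ in probability and, in law,
\[
\frac{X(T')-X(\infty)}{w}\ \longrightarrow\
\begin{cases}2\xi_*&\text{with probability }1-e^{-\xi_*}=0.270\ldots,\\ 0&\text{otherwise.}\end{cases}
\]
\end{theorem}

In case (iii) the optimal policy is thus a gamble. It releases the population with $\xi_*w$ susceptibles above the threshold. Either the remaining chains of transmission die out, or a second wave carries $X$ the same distance below the threshold. The odds do not depend on $\R$, $\alpha$, the profile or the initial data.

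Theorem \ref{th1} locates the shortest duration that beats herd immunity up to $o(1)$.

\begin{theorem}\label{th2}
There is an absolute constant $y_c>0$ such that, under {\rm(H)} and {\rm(A)},
\[
\inf\{D:\ V_N(D)\geq N\Sh\}=\frac{2}{3r}\ln N+\frac1r\ln\frac{\kappa\,\R^{1/3}}{y_c\,\sigma^{4/3}}+o(1).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th2}]
The function $\cG$ is strictly decreasing, because $\tau$ increases strictly with $y$ and the maximum is attained. It takes both signs. Indeed, $(V_N(D)-\rho)/(\sigma\rho)^{2/3}$ tends to $-\infty$ in case (i) and to $+\infty$ in case (iii). If $\cG\geq0$ everywhere, or $\cG\leq0$ everywhere, a diagonal argument based on (ii), with $y_N$ tending slowly to $\infty$ or to $0$, would contradict this. So $\cG$ is positive on some interval $(0,y_c)$ and negative on $(y_c,\infty)$. Since $V_N$ is nondecreasing in $D$, the result follows from (ii) by solving $y_N=y$ for $D$, with $y$ on either side of $y_c$.
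\end{proof}

For longer lockdowns the gain can become macroscopic. The last result allows every $\alpha\in(0,1)$, and also small seeds.

\begin{theorem}\label{th3}
Assume {\rm(H)}, $\ln n_0/\ln N\to a\in(0,1]$, $D\to\infty$ and $D/\ln N\to d\in[0,\infty)$. Put $\Se=\Sh/(\alpha\hat g(1/d))$, with $1/0=\infty$ and $1/\infty=0$.
\begin{enumerate}
\item[(i)] If $I_0=0$ and $\alpha\R S_0\,\hat g(a/d)<1$, then $V_N(D)/N\to S_0$. This is achieved by a full-strength lockdown starting at $T=0$.
\item[(ii)] If $I_0>0$, or if $\alpha\R S_0\,\hat g(a/d)>1$, then
\[
V_N(D)/N\ \longrightarrow\ \Sigma:=\min\big\{S_\alpha,\ \max\{\Sh,\Se\}\big\}.
\]
This is approached by threshold policies with targets $s\uparrow\Sigma$.
\end{enumerate}
\end{theorem}

For $d=0$ one finds $\min\{S_\alpha,\Sh\}$, the limit in \cite[Theorem 3]{BD}. For $\alpha<\bar\alpha$ and $d>1/r$, case (ii) prescribes a delayed elimination: one waits until just enough immunity has built up for the infection to be extinguished within the allowed time.

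\section{Illustration}\label{s3}

For the Markovian SIR model, $\hat g(\theta)=\gamma/(\gamma-\theta)$ for $\theta<\gamma$, and $p$ is the infected proportion. Integrating $\frac{d}{dt}\ln p^*=-r+\alpha\gamma(\R S^*-1)$ with $S^*$ as variable gives $\kappa$, and one finds
\[
r=\gamma(1-\alpha),\qquad \Se=\frac{\Sh}{\alpha}\Big(1-\frac1{\gamma d}\Big)^+,\qquad
\kappa=I_\alpha(\Xi(\Sh))\exp\int_{\Sh}^{\Xi(\Sh)}\frac{1-\Sh/s}{I_\alpha(s)}\,ds,
\]
where $I_\alpha(s)=\frac{\Sh}{\alpha}\ln\frac{s}{\Sh}-(s-\Sh)$.

Take the parameters of \cite{BD}: $\R=2.9$, $\gamma=0.1$ day$^{-1}$, $\alpha=0.231$, and $S_0=1-I_0$ close to $1$. Then $\Xi(\Sh)\approx0.443$ and $\kappa\approx0.30$. The table evaluates our formulas. It indicates orders of magnitude only, since the theorems carry no error bound at finite $N$.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
$N$ & Transition window ($y_N=1$) & Elimination at the threshold ($k=1$)\\\hline
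$10^4$ & 63 days & 104 days\\
$10^6$ & 103 days & 164 days\\
$6.7\times10^7$ & 139 days & 219 days\\\hline
\end{tabular}
\end{center}

For a small fixed $I_0>0$ and $\gamma d=2$, Theorem \ref{th3} says to start when about $15\%$ of the population has been infected. About $75\%$ then escapes infection, against $\Sh\approx34\%$.

\section{Proof of Theorem \ref{th1}}\label{s4}

We first identify the deterministic trajectory that reaches the threshold with the least pressure (Section \ref{s41}). Estimates valid for every policy (Section \ref{s42}) transfer this property to the stochastic epidemic over times of order $\ln N$ (Section \ref{s43}). We then study the epidemic after release (Section \ref{s44}) and reduce the problem to a one-dimensional optimization (Section \ref{s45}).

The letters $c,C$ denote positive constants independent of $N$ and of the policy. We write $\ell=\ln N$ and take $N$ large.

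\subsection{The best deterministic approach to the threshold}\label{s41}

For $s\in(0,S_0)$, the concavity of \eqref{Xi} shows that $\Xi(s)>s$ exactly when $s>S_1$, and that $\Xi(s)-S_0$ has the sign of $s-S_\alpha$. Let $s\in(S_1,S_\alpha)$. Then $s<\Xi(s)<S_0$, and hence $\Xi(\Xi(s))>\Xi(s)$. By concavity again,
\begin{equation}\label{slope}
\frac{\ln\Xi(x)-\ln\Xi(s)}{x-s}\geq c\qquad\text{for }0<x\leq\Xi(s),\ x\neq s,
\end{equation}
locally uniformly in $s$.

Under (A), the limit $x$ of $S^*$ satisfies
\[
\frac1{\R}\ln\frac{S_0}{\Xi(\Sh)}+\frac1{\alpha\R}\ln\frac{\Xi(\Sh)}x=\int_0^\infty f^*=S_0+I_0-x .
\]
This reads $\Xi(x)=\Xi(\Sh)$, so $S^*(\infty)=\Sh$ by \eqref{slope}.

\begin{lemma}\label{l1}
Let $q\in(0,1)$ and $q\hat g(\theta)=1$. Set $\Gamma_q=\sum_{n\geq1}q^{n-1}g^{*n}$ and $\psi_q=\sum_{n\geq0}q^ng^{*n}*\bar G$. Then
\[
\Gamma_q(t)\leq Ce^{-\theta t},\qquad ce^{-\theta t}\leq\psi_q(t)\leq Ce^{-\theta t},\qquad e^{\theta t}\psi_q(t)\to A_q>0\quad(t\to\infty).
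\]
If $m$ is a locally finite measure on $[0,\infty)$ and $\mu=m-q(g*m)\,dt$, then $g*m=\Gamma_q*\mu$ and $\bar G*m=\psi_q*\mu$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the renewal measure of the probability density $qe^{\theta t}g(t)$. The functions $e^{\theta t}\Gamma_q$ and $e^{\theta t}\psi_q$ are the convolutions of $\mathcal U$ with $e^{\theta t}g$ and $e^{\theta t}\bar G$. By (H), these last two are bounded by a decaying exponential. Since $\sup_t\mathcal U([t,t+1])<\infty$, the upper bounds follow. The limit is the key renewal theorem \cite[Ch.~XI]{Feller}. Moreover $\psi_q(t)=\EE q^{K_t}$, where $K$ counts renewals of density $g$. So $\psi_q$ is positive and nonincreasing, which gives the lower bound. The identities follow from $m=\sum_{n\geq0}q^ng^{*n}*\mu$.
\end{proof}

If a solution of \eqref{KM} has $u\geq\alpha$ and $S\geq\Sh$, the measure $dj-\alpha f\,dt$ is nonnegative. We then put
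\[
\cJ(S)=\int_{[0,\infty)}e^{rt}\,(dj-\alpha f\,dt)\in[I_0,\infty].
\]

\begin{lemma}\label{l2}
Assume {\rm(A)}. Then $\cJ^*:=\cJ(S^*)$ is finite and $\kappa=A_\alpha\cJ^*e^{-rT_*}$. If $S$ solves \eqref{KM} with $\alpha\leq u\leq1$, $u=1$ on $[0,T]$ and $S(\infty)=\Sh$, then $T\leq T_*$ and $\cJ(S)\geq\cJ^*$.
\end{lemma}

\begin{proof}
Choose $q\in(\alpha,1)$ whose exponent $\theta$ in Lemma \ref{l1} exceeds $r/2$. For large $t$ one has $-\dot S^*\leq qf^*$, so $f^*\leq Ce^{-\theta t}$ by Lemma \ref{l1}, and then $S^*-\Sh\leq Ce^{-\theta t}$. After $T_*$, the density of $dj^*-\alpha f^*dt$ is $\alpha(\R S^*-1)f^*=O(e^{-2\theta t})$. Hence $\cJ^*<\infty$. The formula for $\kappa$ follows from $p^*=\psi_\alpha*(dj^*-\alpha f^*dt)$ by dominated convergence.

Now let $S$ be as stated. Put $\Phi=g*j$ and $\Lambda(t)=\ln(S_0/S(t))=\R\int_0^tu\,d\Phi$. Their limits $j_\infty=S_0+I_0-\Sh$ and $\Lambda_\infty=\ln(S_0/\Sh)$ do not depend on $u$. Using $u\leq1$ before time $t$ and $u\geq\alpha$ after it, we get
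\[
\Lambda(t)\leq H(\Phi(t)),\qquad H(z):=\min\{\R z,\ \Lambda_\infty-\alpha\R(j_\infty-z)\}.
\]
For $S^*$ equality holds at all times, and the two branches of $H$ meet at $z=g*j^*(T_*)$. Since $\Lambda(T)=\R\Phi(T)$, the value $\Phi(T)$ does not exceed this point. So $S(T)\geq\Xi(\Sh)$, and $T\leq T_*$ by (A).

The function $\tilde H=I_0+S_0-S_0e^{-H}$ is increasing and Lipschitz on $[0,\infty)$, and
\[
j\leq\tilde H(g*j),\qquad j^*=\tilde H(g*j^*).
\]
Therefore $(j-j^*)^+(t)\leq C\int_0^t(j-j^*)^+$, and $j\leq j^*$ by Gronwall's lemma. For $0<\theta<r$, the series in the proof of Lemma \ref{l1} and Tonelli's theorem give
\[
\frac{\int e^{\theta t}(dj-\alpha f\,dt)}{1-\alpha\hat g(\theta)}=\int e^{\theta t}dj=j_\infty+\theta\int_0^\infty(j_\infty-j)e^{\theta t}dt .
\]
The right-hand side is smallest for $j=j^*$. Compare the numerators on the left and let $\theta\uparrow r$.
\end{proof}

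\subsection{Estimates valid for every policy}\label{s42}

Assumption (A) is not needed here. Define
\[
J(t)=n_0+\int_0^ti,\qquad \bar F=g*dJ,\qquad \bar P=\bar G*dJ=J-g*J .
\]

\begin{lemma}\label{l3}
For every policy there is an event $\Omega_N$, with $\PP(\Omega_N^c)\leq N^{-2}$, on which the following holds. For all $t\geq0$,
\begin{equation}\label{macro}
\Big|X(0)-X(t)-\int_0^ti\Big|\leq N^{3/5},\qquad \Big|P(t)+\int_0^tF-\big(n_0+X(0)-X(t)\big)\Big|\leq N^{3/5}.
\end{equation}
For all $t\leq\ell^2$,
\begin{equation}\label{micro}
|P(t)-\bar P(t)|\leq\ell^{-2}\bar P(t)+\ell^7,\qquad |F(t)-\bar F(t)|\leq\ell^{-2}\bar F(t)+\eps(t),
\end{equation}
where $\eps\geq0$ has integral at most $\ell^7$ over every unit interval.
\end{lemma}

\begin{proof}
The process $X(0)-X$ is a unit Poisson process run with the clock $\int_0^ti$, and it makes at most $N$ jumps. The quantity $P(t)+\int_0^tF$ is the sum of the first $n_0+X(0)-X(t)$ variables $\int\lambda_j$, which are i.i.d.\ with mean $1$ and an exponential moment. Maximal Chernoff bounds give \eqref{macro} outside an event of probability $Ce^{-cN^{1/5}}$. When \eqref{macro} holds, $J\leq2N$, so that $F,\bar F,i\leq CN$.

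Fix $t$, and let $\phi(\cdot,\lambda)$ take values in $[0,b]$. For $s\leq t$ put
\[
Z_s=\sum_{t_j\leq s}\phi(t-t_j,\lambda_j),\qquad \bar Z_s=\int_{[0,s]}\EE\phi(t-s',\lambda)\,dJ(s').
\]
If $|\vartheta|\leq1/b$, then $e^{\vartheta\phi}-1\leq(\vartheta+\vartheta^2b)\phi$. So $\exp(\vartheta Z_s-(\vartheta+\vartheta^2b)\bar Z_s)$ is a supermartingale with mean at most $1$. Taking $\vartheta=\pm1/(b\ell^2)$ yields
\begin{equation}\label{bern}
\PP\big(|Z_t-\bar Z_t|>\ell^{-2}\bar Z_t+b\ell^4\big)\leq2e^{-\ell^2}.
\end{equation}

Apply \eqref{bern} first to $\phi(s,\lambda)=\lambda(s)$. By Fubini's theorem and Markov's inequality, outside an event of probability $2N\ell^2e^{-\ell^2}$, the times in $[0,\ell^2]$ at which $|F-\bar F|>\ell^{-2}\bar F+\bar\lambda\ell^4$ have measure at most $1/N$. As $F,\bar F\leq CN$, the second bound in \eqref{micro} follows.

Apply \eqref{bern} next to $\phi(s,\lambda)=\min\{\int_s^\infty\lambda,\ell^2\}$, at all multiples of $1/N$ in $[0,\ell^2+1]$. The truncation changes $Z_t$ with probability at most $CNe^{-c\ell^2}$, and it changes $\bar Z_t$ by at most $2N\,\EE(L-\ell^2)^+\leq1$. This gives the first bound on the grid, with $\ell^6+1$ in place of $\ell^7$. It extends to all times, because $\bar P$ is $CN$-Lipschitz and $P(t)+\bar\lambda Nt$ is nondecreasing.
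\end{proof}

Variation of constants in \eqref{macro} gives $X(t)=X(0)\exp(-\rho^{-1}\int_0^tuF)+O(N^{3/5})$. Since $\int_0^\infty F\leq2N$, we have on $\Omega_N$
\begin{equation}\label{log}
X(t)\geq cN,\qquad \ln\frac{X(0)}{X(t)}=\frac1\rho\int_0^tuF+O(N^{-2/5}).
\end{equation}
We draw two consequences.

\paragraph{Threshold policies.}
Let $\delta_N=N^{-2/5}+|X(0)/N-S_0|+|n_0/N-I_0|$, and consider the threshold policy with target $s$, on $\Omega_N\cap\{T<\infty\}$. Then $X(T)=N\Xi(s)+O(1)$. For $t\in[T,T']$, compute $\int_0^tF$ from \eqref{log} at times $T$ and $t$, and insert the result in \eqref{macro}. This gives
\[
\ln\Xi(X(t)/N)-\ln\Xi(s)=\frac{\alpha\R}{1-\alpha}\,\frac{P(t)}N+O(\delta_N).
\]
By \eqref{slope} and $X\geq cN$, locally uniformly in $s$,
\begin{equation}\label{land}
cP(t)-CN\delta_N\ \leq\ X(t)-sN\ \leq\ CP(t)+CN\delta_N,\qquad t\in[T,T'].
\end{equation}

\paragraph{Limit trajectories.}
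Call a \emph{sample sequence} the choice, for infinitely many $N$, of a policy and of a point of $\Omega_N$. Along such a sequence the functions $J/N$ are bounded and equi-Lipschitz on $[0,\infty)$. After extraction, $T\to T_\infty\in[0,\infty]$ and $J/N\to j$ locally uniformly. By Lemma \ref{l3}, $X/N\to S=I_0+S_0-j$ and $N^{-1}\int_0^tF\to g*j(t)$. By \eqref{log}, each increment of $\ln(S_0/S)$ lies between $\alpha\R$ and $\R$ times that of $g*j$. So $S$ solves \eqref{KM} for a control in $[\alpha,1]$ that equals $1$ before $T_\infty$. For threshold policies with $D\to\infty$, this control equals $\alpha$ after $T_\infty$.

\subsection{The pressure left at release}\label{s43}

From here to the end of Section \ref{s4} we work under the assumptions of Theorem \ref{th1}. They imply $D=O(\ell)$ and $N^c\leq k=o(N)$.

\begin{proposition}\label{p1}
Consider a sample sequence, and let $h=X(T')-\rho$.
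\begin{enumerate}
\item[(a)] If $h\geq-o(N/D)$, then $\liminf P(T')/k>0$.
\item[(b)] If moreover $h=o(N)$, then $\liminf P(T')/k\geq1$.
\item[(c)] For threshold policies with targets $s_N=\Sh+o(1/D)$, one has $P(T')/k\to1$ and $X(T')=s_NN+O(k+N^{3/5})$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may pass to subsequences, and so assume that there is a limit trajectory $S$. In all three cases $T_\infty<\infty$. Otherwise $S$ would be the uncontrolled solution and would stay at or above $\Sh$, whereas that solution tends to $S_1$. In particular $T'\leq\ell^2$. In case (c), \eqref{land} shows that the hypothesis of (a) holds.

\emph{Step 1: a linear representation.}
Let $\mu=dJ-\alpha\bar F\,dt$. By \eqref{micro},
\[
i-\alpha\bar F=b\bar F+O(\eps),\qquad\text{where}\quad b=uX/\rho-\alpha+O(\ell^{-2}).
\]
Since $X\geq X(T')$ on $[0,T']$, we have $b\geq-o(1/D)$ there. Put
\[
\mu_+=n_0\delta_0+b^+\bar F\,dt,\qquad Y(t)=\int_{[0,t]}e^{rs}d\mu_+(s)\geq n_0\geq cN .
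\]
The additive errors are negligible:
\[
\int_0^{T'}e^{rs}\eps(s)\,ds\leq C\ell^7e^{rD}=O(N\ell^7/k)=o(N).
\]
Lemma \ref{l1} with $q=\alpha$ therefore gives
\begin{equation}\label{FY}
e^{rt}\bar F(t)\leq CY(t),\qquad t\leq T'.
\end{equation}
As $T'=O(D)$, it follows that $\int_{[0,t]}e^{rs}\,d|\mu-\mu_+|=o(Y(t))$, uniformly in $t\leq T'$. Set $A(t)=e^{rt}\psi_\alpha(t)\in[c,C]$. Using Lemma \ref{l1} again,
\begin{equation}\label{PY}
e^{rt}\bar P(t)=\int_{[0,t]}A(t-s)\,dY(s)+o(Y(t)),\qquad t\leq T',
\end{equation}
where $dY$ includes the atom $n_0$. With \eqref{micro}, this proves (a). For each fixed $M$, an integration by parts also shows that
\begin{equation}\label{YM}
Y(M)/N\to\int_{[0,M]}e^{rt}(dj-\alpha f\,dt).
\end{equation}

\emph{Step 2: proof of {\rm(b)}.}
We may assume that $P(T')/k\to z<\infty$. Then $Y(T')=O(N)$ by \eqref{PY}. We claim that $S(\infty)=\Sh$, which means that the policy cannot postpone a macroscopic number of infections to late times. Since $\int_M^{T'}\bar F\leq\bar P(M)+J(T')-J(M)$,
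\[
(1-\alpha)\big(J(T')-J(M)\big)\leq\alpha\bar P(M)+\mu((M,T'])\leq\alpha\bar P(M)+CNe^{-rM}.
\]
In the limit, $0\leq(1-\alpha)(S(M)-\Sh)\leq\alpha p(M)+Ce^{-rM}$, and the claim follows.

Now keep only the interval $[0,M]$ in \eqref{PY} at $t=T'$. Use \eqref{YM} and $A(T'-s)\to A_\alpha$, and then let $M\to\infty$. By Lemma \ref{l2},
\[
\kappa z\geq A_\alpha\cJ(S)e^{-rT_\infty}\geq A_\alpha\cJ^*e^{-rT_*}=\kappa .
\]

\emph{Step 3: proof of {\rm(c)}.}
Here $S(T_\infty)=\Xi(\Sh)$, so $T_\infty=T_*$ and $S=S^*$. On $(T,T']$, the estimates \eqref{land}, \eqref{micro} and \eqref{PY} give
\[
b^+(t)\leq o(1/D)+Ce^{-rt}Y(t)/N,
\]
while $\dot Y\leq Cb^+Y$ by \eqref{FY}. Fix $M>T_*$. By \eqref{YM}, $Y(M)\leq(\cJ^*+o(1))N$. For $t\geq M$, as long as $Y\leq2\cJ^*N$, we get
\[
\ln\big(Y(t)/Y(M)\big)\leq o(1)+Ce^{-rM}.
\]
For large $M$ the level $2\cJ^*N$ is thus not reached before $T'$, and $Y(T')-Y(M)\leq(o(1)+Ce^{-rM})N$. Letting $M\to\infty$ in \eqref{PY} and \eqref{YM}, we find $e^{rT'}\bar P(T')/N\to A_\alpha\cJ^*$. Hence $P(T')/k\to1$. The estimate on $X(T')$ follows from \eqref{land}.
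\end{proof}

\subsection{The epidemic after release}\label{s44}

Given the past at time $T'$, the law of the number $\nu$ of later infections depends only on $(x,p)=(X(T'),P(T'))$. Indeed, measure time by the pressure exerted since $T'$, as in \cite{Sellke}. The successive infections are then separated by $\rho E_m/(x-m)$, $m=0,1,\dots$, where the $E_m$ are independent standard exponentials. Let $L_m$ be independent copies of $L$. For $1\leq n\leq x$, we have $\nu\geq n$ if and only if $W_1,\dots,W_n\geq0$, where
\[
W_n=p+\sum_{m=1}^{n-1}L_m-\sum_{m=0}^{n-1}\frac{\rho E_m}{x-m}.
\]
Put $v(x,p)=x-\EE\nu$. This function is nonincreasing in $p$, and
\begin{equation}\label{val}
\EE X(\infty)=\EE\,v(X(T'),P(T')),
\end{equation}
with the convention $P(\infty)=0$. Writing $h=x-\rho$,
\[
\EE W_n=p-1+\Delta(n),\qquad \Delta(n)=\sum_{m=0}^{n-1}\frac{h-m}{x-m}.
\]
We shall use the H\'ajek--R\'enyi inequality. For independent centred variables $Z_m$ and positive nondecreasing $b_n$, it states that
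\[
\PP\big(\exists n\leq n_1:\ |Z_1+\dots+Z_n|\geq b_n\big)\leq\sum_{n\leq n_1}\EE Z_n^2/b_n^2 .
\]
The next lemma needs only (H).

\begin{lemma}\label{l4}
There is $c_1>0$ such that $\PP(x-\nu>\rho-c_1h)\leq CN/(hp)$ whenever $h,p\geq C$. In particular, $v(x,p)\leq\rho-c_1h/2$ if moreover $hp/N$ is large enough.
\end{lemma}

\begin{proof}
Take $c_1\leq1/(2\R)$ and $n_1=\lceil(1+c_1)h\rceil\leq2h$. For $m<n_1$ we have $x-m\geq\rho/2$, so the increments of $W$ have bounded variance. For $c_1$ small and $h$ large,
\[
\Delta(n_1)\geq\frac{h^2}{2N}-\frac{2(c_1h+1)^2}{\rho}\geq\frac{h^2}{4N}.
\]
As $\Delta$ is concave, $\EE W_n\geq p/2+hn/(8N)$ for $n\leq n_1$. Hence
\[
\PP(\nu<n_1)\leq C\sum_{n\geq1}\big(p/2+hn/(8N)\big)^{-2}\leq CN/(hp).\qedhere
\]
\end{proof}

In each case of Theorem \ref{th1}, $w$ is of the order of $\max\{\sqrt{\rho k},\rho/k\}$. Consequently
\begin{equation}\label{w}
w\geq cN^{2/3},\qquad wk\geq cN,\qquad w^2\geq cNk,\qquad k=o(w),\qquad w=o(N/D).
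\end{equation}

\begin{lemma}\label{l5}
Suppose that $h/w\to\xi\in\mathbb R$ and $p/k\to z\in(0,\infty)$. Then $\nu/w$ converges in law, with convergence of the means. The limit is $\xi+\sqrt{\xi^2+2z}$ in case {\rm(i)} and $\tau(\xi,zy)$ in case {\rm(ii)}. In case {\rm(iii)}, it is $2\xi^+$ with probability $1-e^{-z\xi^+}$ and $0$ otherwise. Thus $(v(x,p)-\rho)/w\to U(\xi,z)$, where
\[
U(\xi,z)=\begin{cases}-\sqrt{\xi^2+2z}&\text{in case {\rm(i)}},\\ \xi-\EE\tau(\xi,zy)&\text{in case {\rm(ii)}},\\ \xi\,(2e^{-z\xi^+}-1)&\text{in case {\rm(iii)}}.\end{cases}
\]
\end{lemma}

\begin{proof}
Uniformly for $n=O(w)$,
\[
\Delta(n)=\frac{hn}\rho-\frac{n^2}{2\rho}+o\Big(\frac{nw}\rho\Big).
\]
In this range, the independent increments $W_{n+1}-W_n$ have variance $\sigma^2+o(1)$ and bounded third moments. Donsker's theorem for triangular arrays therefore applies. It shows that $\rho w^{-2}W_{1+\lfloor wt\rfloor}$ converges in law, locally uniformly in $t$, to
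\[
z+\xi t-t^2/2,\qquad zy+\xi t-t^2/2+B_t,\qquad \xi t-t^2/2
\]
in the three cases respectively. The first two limits start above $0$ and almost surely become negative immediately after their first zero. So $\nu/w$ converges in law to that zero.

In case (iii), we obtain $\nu/w\leq2\xi^++o(1)$ in probability, which settles $\xi\leq0$. Let $\xi>0$, and note that $k^2=o(w)$. The process $k^{-1}W_{1+\lfloor k^2t\rfloor}$ converges to $z+\sigma^2\xi t/2+\sigma B_t$, which hits $0$ with probability $e^{-z\xi}$. Hence
\[
\lim_{M\to\infty}\lim_{N\to\infty}\PP(\nu\leq Mk^2)=e^{-z\xi}.
\]
Fix $\delta>0$. For $Mk^2\leq n\leq(2\xi-\delta)w$ we have $\EE W_n\geq cn/k$. By the H\'ajek--R\'enyi inequality with $b_n=c\max\{n,Mk^2\}/k$, the walk is negative somewhere in this range with probability at most $C/M$. This proves the convergence in law.

It remains to check uniform integrability. By \eqref{w}, $p\leq Cw^2/N$. So for $M$ large and $Mw\leq n\leq x/2$, one has $\EE W_n\leq-cn^2/N$ and $\operatorname{Var}W_n\leq Cn$. Chebyshev's inequality gives
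\[
\PP(\nu\geq n)\leq CN^2/n^3\leq C(w/n)^3 .
\]
By monotonicity, this bound extends to $n\leq x$ with a larger constant.
\end{proof}

\subsection{Reduction to a 1D optimization problem}\label{s45}

Let $U^*=\max_\xi U(\xi,1)$. In case (i), $U^*=-\sqrt2$ is attained at $0$. In case (ii), $U(\cdot,1)$ is continuous, because $\tau$ is integrable, monotone in $\xi$ and almost surely continuous at each given $\xi$. It tends to $-\infty$ at both ends, by $U\leq\xi$ and Lemma \ref{l4}. So the maximum $U^*=\cG(y)$ is attained. In case (iii), the derivative $2e^{-\xi}(1-\xi)-1$ changes sign on $(0,\infty)$ only at $\xi_*$. Thus $\xi_*$ is the unique maximizer, $U^*=\xi_*^2/(1-\xi_*)$, and $\max_\xi U(\xi,z)=U^*/z$.

Put $Q=\big(v(X(T'),P(T'))-\rho\big)/w$. By \eqref{val}, uniformly over policies,
\[
\big(\EE X(\infty)-\rho\big)/w=\EE[Q\mathbf 1_{\Omega_N}]+o(1).
\]

\paragraph{Step 1: lower bound.}
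Use the threshold policy of the statement. By Proposition \ref{p1}(c) and \eqref{w}, along every sample sequence $P(T')/k\to1$ and $h/w$ tends to the chosen maximizer. By Lemma \ref{l5}, $Q\to U^*$ uniformly on $\Omega_N$.

\paragraph{Step 2: upper bound.}
Take any sample sequence along which $Q$ has a limit in $[U^*,\infty]$. Since $v(x,p)\leq x$, we have $h\geq-Cw=-o(N/D)$. So $P(T')\geq ck$ by Proposition \ref{p1}(a). If $h/w\to\infty$ along a subsequence, then $hP(T')/N\to\infty$ by \eqref{w}, and Lemma \ref{l4} gives $Q\to-\infty$, a contradiction.

After extraction, therefore, $h/w\to\xi\in\mathbb R$ and $P(T')/k\to z$, with $z\in[1,\infty]$ by Proposition \ref{p1}(b). Lemma \ref{l5} and the monotonicity of $v$ in $p$ yield
\begin{equation}\label{final}
\lim Q\leq U(\xi,\min\{z,2\})\leq U(\xi,1)\leq U^* .
\end{equation}
Hence $Q\leq U^*+o(1)$ on $\Omega_N$, uniformly over policies. Together with Step 1, this proves (i)--(iii) and the optimality of the threshold policies.

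\paragraph{Step 3: the risk of a second wave.}
In case (iii), equality in \eqref{final} forces $z=1$ and $\xi=\xi_*$. So for each $\delta>0$ there is $\eta>0$ such that, for large $N$ and every policy,
\[
Q\leq U^*-\eta\qquad\text{on }\ \Omega_N\cap\big\{|h/w-\xi_*|+|P(T')/k-1|>\delta\big\}.
\]
If a sequence of policies achieves $V_N(D)-o(w)$, the probability of this event must tend to $0$, since $Q\leq U^*+o(1)$ on $\Omega_N$. Thus $(h/w,P(T')/k)\to(\xi_*,1)$ in probability, and Lemma \ref{l5} gives the limit law of $\nu/w$. Theorem \ref{th1} is proved.\qed

\section{Proof of Theorem \ref{th3}}\label{s5}

We give one criterion for extinction during the lockdown and one for survival, and then combine them.

\subsection{Extinction and survival}

\begin{lemma}\label{l6}
Let $q,\theta>0$ with $q\hat g(\theta)<1$, and let $t>0$. Let $T_1$ be a stopping time and $\mathcal E\subset\{T_1<\infty\}$ an event known at time $T_1$. Suppose that, on $\mathcal E$, at most $n$ individuals are infected by time $T_1$, and $i\leq qF$ on $(T_1,T_1+t]$. Then the expected number of infections occurring on $\mathcal E$ in this interval is at most $Cn$, and
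\[
\PP\big(\mathcal E\cap\{P(T_1+t)>0\}\big)\leq Cne^{-\theta t}.
\]
\end{lemma}

\begin{proof}
Let $Z=\mathbf 1_{\mathcal E}\sum_{T_1<t_j\leq T_1+t}e^{\theta(t_j-T_1)}$, a bounded variable. Separating old and new cases in $F$,
\[
\EE Z\leq q\,\EE\Big[\mathbf 1_{\mathcal E}\int_0^te^{\theta s}F(T_1+s)\,ds\Big]\leq\frac{q\bar\lambda}{\theta}\,n\,\EE e^{\theta\zeta}+q\hat g(\theta)\,\EE Z .
\]
So $\EE Z\leq Cn$. The expected number of individuals, on $\mathcal E$, with $t_j\leq T_1+t<t_j+\zeta_j$ is at most $e^{-\theta t}(n+\EE Z)\,\EE e^{\theta\zeta}$.
\end{proof}

\begin{lemma}\label{l7}
Make the assumptions of Theorem \ref{th3}. Let $s>\Sh$ and $\theta\in(0,\bar\theta)$ satisfy $\alpha\R s\,\hat g(\theta)>1$. Then, for every policy, on $\Omega_N\cap\{X(T')\geq sN\}$,
\[
P(T')\geq cJ(T')e^{-\theta D}-C\ell^7 .
\]
\end{lemma}

\begin{proof}
Fix $R'\in(1,\R s)$, and $m$ such that $\omega:=R'\int_0^mg>1$. For $t\leq\min\{T,\ell^2\}$, \eqref{micro} and $n_0\geq N^{a/2}$ give
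\[
J(t)\geq n_0+R'\,g*J(t)-C\ell^9\geq\omega J(t-m).
\]
Since $1\leq J\leq2N$ on $[0,\infty)$, it follows that $T\leq C\ell$, and so $T'\leq\ell^2$. Put $q=1/\hat g(\theta)<1$. The same inequality shows that $J(T-M)\leq\frac{1-q}2J(T)$ for some constant $M$.

Let $\mu=dJ-q\bar F\,dt$. Then $\mu([0,t])=J(t)-q\,g*J(t)$ lies between $(1-q)J(t)$ and $J(t)$. Hence
\[
\mu((T-M,T'])\geq\tfrac{1-q}2J(T').
\]
Since $q<\alpha\R s$, \eqref{micro} gives $\mu\geq-C\eps\,dt$ on $[0,T']$. By Lemma \ref{l1},
\[
\bar P(T')=\psi_q*\mu(T')\geq ce^{-\theta(D+M)}J(T')-C\ell^7,
\]
and \eqref{micro} concludes.
\end{proof}

\subsection{Identification of the limit}

\paragraph{Step 1: case (i).}
Choose $q>\alpha\R S_0$ and $\theta>a/d$ with $q\hat g(\theta)<1$. Apply Lemma \ref{l6} to the immediate lockdown, with $T_1=0$ and $n=n_0$. The mean number of infections during the lockdown is $O(n_0)=o(N)$. The epidemic survives it with probability at most $Cn_0e^{-\theta D}\to0$.

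\paragraph{Step 2: upper bound in case (ii).}
Let $s>\max\{\Sh,\Se\}$. We claim that $P(T')\to\infty$ on $\Omega_N\cap\{X(T')\geq sN\}$, uniformly over policies. Fix a small $\eta>0$.

Suppose first that $J(T')\geq\eta N$. Since $s>\Se$, there is $\theta\in(0,\bar\theta)$ with $\theta d<1$ and $\alpha\R s\,\hat g(\theta)>1$. Lemma \ref{l7} gives the claim.

Suppose next that $J(T')<\eta N$. For small $\eta$ this requires $I_0=0$, and it implies $X(T')\geq s'N$ with $s'=S_0-2\eta>\Sh$. By the hypothesis of (ii), for small $\eta$ there is $\theta\in(0,\bar\theta)$ with $\theta d<a$ and $\alpha\R s'\hat g(\theta)>1$. Lemma \ref{l7} and $J\geq n_0$ give the claim again.

By Lemma \ref{l4}, it follows that $\PP(X(\infty)\geq sN)\to0$, uniformly over policies.

Finally, by \eqref{macro}, \eqref{log} and $u\geq\alpha$, any limit $x$ of $X(\infty)/N$ along a sample sequence satisfies $x\leq S_0e^{-\alpha\R(S_0+I_0-x)}$. So either $x\leq S_\alpha$, or $I_0=0$ and $x=S_0$. When $I_0=0$, the hypothesis of (ii) gives $\Se<S_0$. Taking $s<S_0$ above then excludes a neighbourhood of $S_0$ with probability tending to $1$. Hence $\limsup V_N(D)/N\leq\Sigma$.

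\paragraph{Step 3: lower bound in case (ii).}
Use the threshold policy with target $s\in(S_1,\Sigma)$, $s\neq\Sh$. We show that $X(\infty)\geq sN-o(N)$ with probability tending to $1$. This is clear on $\{T=\infty\}$, so we work on $\{T<\infty\}$. By \eqref{land}, $X(T')\geq sN-o(N)$ on $\Omega_N$.

Put $T_1=T+\sqrt D$. Since $\EE\int_0^\infty P\leq N\bar\lambda\,\EE\zeta^2$, the infimum of $P$ over $[T,T_1]$ is $o(N)$ in probability. By \eqref{land} and the monotonicity of $X$,
\[
X(T')\leq X(T_1)\leq sN+o(N),\qquad P(T')=o(N),
\]
both in probability.

If $s<\Sh$, the epidemic is subcritical at release. The inequality $\EE\nu\leq(x/\rho)(p+\EE\nu)$ then gives $\nu=o(N)$ in probability.

If $s>\Sh$, then $s<\Se$. Choose $q>\alpha\R s$ and $\theta>1/d$ with $q\hat g(\theta)<1$. Apply Lemma \ref{l6} with $n=N$ and $\mathcal E=\{T<\infty,\ \alpha X(T_1)\leq q\rho\}$. The probability that $\mathcal E$ occurs and the epidemic survives the lockdown is at most $CNe^{-\theta(D-\sqrt D)}\to0$.

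Letting $s\uparrow\Sigma$ completes the proof.\qed

\section{Conclusion}\label{s6}

For a macroscopic seed and a long, sufficiently strong partial lockdown, the shape of the optimal policy found in \cite{BD} survives demographic noise and general infectivity profiles. One should wait for a level of cumulated cases and then apply full strength. At the precision of Theorem \ref{th1}, no finer observation or adaptation helps.

The limit on what such a policy can achieve does not survive. Herd immunity bounds the expected number of uninfected individuals only up to the duration $\frac2{3r}\ln N+O(1)$. Between the scales $\frac2{3r}\ln N$ and $\frac1r\ln N$, the optimum accepts a second wave about $27\%$ of the time, so that a rebound is not by itself evidence of a mistimed lockdown. Beyond the second scale, elimination saves a positive proportion of the population.

Several restrictions remain. Theorems \ref{th1} and \ref{th2} do not cover small seeds, the case $D\sim\frac1r\ln N$ is solved only to first order, and the equality case of Theorem \ref{th3} is left open. We have not treated complete lockdowns ($\alpha=0$), several separate windows, or heterogeneous mixing. Finally, any gain over the threshold relies on the population being closed, and imported cases would put it at risk.

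\end{document}
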